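# Multidifferential Calculus with Idle Variables: Unavoidable Multipliers, Open Mapping and Transversality Criteria

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine which multipliers the multidifferential calculus of H. J. Sussmann [10] can rule out for a given single-valued map, when one may add finitely many variables on which the map does not depend.

A multidifferential of $F:X\to Y$ along a convex cone $C$ is a compact set $\mathbf D$ of linear maps. It is never unique, and the open mapping and transversal intersection theorems of [10] apply only if it is well chosen. The introduction of [10] gives four functions for which a good choice exists although Clarke's generalized Jacobian is too large or undefined. This suggests a question: *for which maps does a good choice exist?*

Two observations give the question its form. First, the hypotheses of those theorems involve $\mathbf D$ only through its *multipliers*, the pairs $(\lambda,D^T\lambda)$ with $D\in\mathbf D$. For example, $DC=Y$ for all $D\in\mathbf D$ iff no multiplier $(\lambda,p)$ has $\lambda\ne0$ and $p$ in the polar cone $C^\dagger$. Second, the conclusions concern images, so one may as well apply the theorems to
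$$F^N(x,\theta)=F(x),\qquad (x,\theta)\in C^N=C\times\mathbb R^N .$$
We call the components of $\theta$ *idle variables*. They only add zero columns to a classical differential or a Clarke Jacobian. Multidifferentials, however, come from smooth approximations, which may depend on $\theta$. For a multidifferential $\mathbf D$ of $F^N$, the relevant set is
$$M(\mathbf D)=\{(\lambda,p)\in Y\times X:\ D^T\lambda=(p,0)\text{ for some }D\in\mathbf D\}.$$

We compare it with a set defined without smooth approximations. Call $(\lambda,p)$ *noncritical* if the function $\langle\lambda,F(x)\rangle-\langle p,x\rangle$ can be both raised and lowered near $0$ by a continuous deformation, at a linear rate and up to errors of higher order (Definition 2.1.2). Let $\operatorname{Crit}(F)$ consist of all the other pairs.

**Main Theorem.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and let $C\subseteq X$ be a closed convex cone with nonempty interior. Let $F$ be single-valued, with $F(0)=0$, and have some multidifferential at $0$ along $C$. Put $N_0=4mn+2(m+n)$.*

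*(i) For every $N$ and every multidifferential $\mathbf D$ of $F^N$ along $C^N$, we have $\operatorname{Crit}(F)\subseteq M(\mathbf D)$.*

*(ii) If $\Lambda\subseteq Y\times X$ is a closed cone, not necessarily convex, and $\Lambda\cap\operatorname{Crit}(F)=\{0\}$, then $F^{N_0}$ has a multidifferential $\mathbf D$ along $C^{N_0}$ with $\Lambda\cap M(\mathbf D)=\{0\}$.*

The map $F$ need not be Lipschitz, and the interior condition can always be arranged by replacing $X$ with the span of $C$. For such maps, the theorem gives necessary and sufficient conditions for the open mapping and strong transversality hypotheses of [10] to be satisfiable after adding idle variables (Theorems 5.1.2 and 5.2.1).

When $C=X$, the first condition is simple. Some $F^N$ has a multidifferential consisting of surjective maps iff the equation
$$F(x')=F(x)+v+o(|x|+|v|)$$
has, near $(0,0)$, a solution $x'$ that is continuous in $(x,v)$ and satisfies $|x'-x|\le\kappa|v|$. In particular, this holds for every bi-Lipschitz homeomorphism germ, in every dimension.

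Part (ii) is false without idle variables, already for a piecewise linear map $\mathbb R^2\to\mathbb R^3$ (Example 5.4.1). We do not know the least possible $N_0$, whether one $\mathbf D$ can always give equality in (i), or whether idle variables are needed for surjectivity alone.

The closest earlier results are lower bounds, like (i). Warga's derivate containers [12] contain the symmetric limiting subdifferential, a result going back to Kruger and Mordukhovich (cf. [8, §2.5]). That bound is not sharp: for $|x_1|-|x_2|$ the symmetric subdifferential at the origin omits $0$, although the origin is a mountain pass. Vichery's homological subdifferential [11] is stable under uniform limits and gives a better lower bound. Noncriticality is a two-sided version, with an error term, of the positivity of the *weak slope* of Degiovanni and Marzocchi [2] (cf. also [5, 6]). The proof of (i) uses Ważewski's method [13], as in [10].

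The main contribution is (ii). The approximations must have uniformly bounded derivatives, use a fixed finite number of variables, and avoid all of $\Lambda$ at once. We obtain them in two steps.

First, we use idle variables as a clock and a memory, to turn the two deformations into a vector field whose trajectories all climb on average. Averaging along its flow removes one multiplier. The clock recalls Coron's time-periodic feedbacks [1], the use of two opposite deformations recalls Stallings' engulfing argument [9], and the averaging is familiar from converse Lyapunov theory [7].

Second, we corrugate source and target by a periodic map of corank at most one. At each point at most one line of multipliers survives, and the first step removes it. For corrugations and folds in other problems, cf. [3, 4].

In §2 we give the definitions and prove (i). We prepare the approximations in §3 and prove (ii) in §4. The consequences and the example are in §5.

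## 2 Critical Multipliers

*From now on $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean spaces, $m,n\ge1$, and $C\subseteq X$ is a closed convex cone with nonempty interior. The maps under study are single-valued, continuous on a relative neighborhood of $0$ in their cone, and zero at $0$. Balls $B(x,r)$ are closed, $B=B(0,1)$, and $C^\dagger=\{p:\langle p,x\rangle\le0\text{ on }C\}$.*

### 2.1 Definitions

For single-valued maps, Definition 4.1.1 of [10] reduces to the following.

**Definition 2.1.1** A compact set $\mathbf D\subseteq L(X,Y)$ belongs to $MD_C(F)$ if for each neighborhood $\mathbf D'$ of $\mathbf D$ there are $\rho>0$ and a function $\Theta\ge0$, with $\Theta(0+)=0$, that have the following property. For each $\tau>0$ there is a $C^1$ map $H$, defined near $C\cap\rho B$, such that $H(0)=0$ and
$$DH(x)\in\mathbf D',\qquad |F(x)-H(x)|\le\tau+\Theta(|x|)|x|\qquad(x\in C\cap\rho B).$$
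We call $F$ *multidifferentiable* if $MD_C(F)\neq\emptyset$. We abbreviate $MD_{C^N}(F^N)$ to $MD(F^N)$. □

We may take $\Theta$ bounded and nondecreasing. By using a smaller neighborhood and mollifying, we may take $H$ smooth.

**Definition 2.1.2** A *deformation* with constants $\kappa,\delta>0$ is a continuous map
$$R:\{(x,v)\in C\times\mathbb R^k:\ |x|,|v|\le\delta,\ B(x,\kappa|v|)\subseteq C\}\to C$$
such that $|R(x,v)-x|\le\kappa|v|$. An $\mathbb R^k$-valued map $\Phi$ has the *lifting property* if some deformation satisfies
$$\Phi(R(x,v))=\Phi(x)+v+o(|x|+|v|).$$
A real function $\varphi$ is *noncritical* if some deformation, with $k=1$, satisfies
$$\operatorname{sgn}(t)\big(\varphi(R(x,t))-\varphi(x)\big)\ge|t|-o(|x|+|t|).$$
For $\omega=(\lambda,p)\in Y\times X$, put $F_\omega(x)=\langle\lambda,F(x)\rangle-\langle p,x\rangle$. The set $\operatorname{Crit}(F)$ consists of those $\omega$ for which $F_\omega$ fails to be noncritical. □

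The set $\operatorname{Crit}(F)$ contains $0$ and is invariant under multiplication by real scalars. The same holds for $M(\mathbf D)$, which is moreover closed.

**Fact 2.1.3** *If $F$ is multidifferentiable, there is a Lipschitz map $h:X\to Y$ with $F(x)-h(x)=o(|x|)$ on $C$. Along $C$, we have $\operatorname{Crit}(h)=\operatorname{Crit}(F)$ and $MD(h^N)=MD(F^N)$.*

*Proof.* For bounded $\mathbf D'$, the maps $H$ of Definition 2.1.1 are uniformly Lipschitz on the convex set $C\cap\rho B$. Take a uniform limit along a sequence $\tau\to0$, and extend it to $X$. Both definitions are insensitive to continuous perturbations of size $o(|x|)$. □

### 2.2 The Lower Bound

**Lemma 2.2.1** *If $\Phi$ is $\mathbb R^k$-valued and some $\mathbf E\in MD(\Phi^N)$ consists of surjective maps, then $\Phi$ has the lifting property.*

*Proof.* Put $E^+=E^T(EE^T)^{-1}$. Choose $\kappa$ and a neighborhood of $\mathbf E$ on which $\|E^+\|<\kappa$. Take smooth maps $H_j$ with derivatives in that neighborhood and
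$$|\Phi^N(z)-H_j(z)|\le4^{-j}+\Theta(|z|)|z|\qquad(z\in C^N\cap\rho B).$$
Let $S_j(\cdot,v)$ be the time-one map of $\dot z=DH_j(z)^+v$. If $B(z,\kappa|v|)\subseteq C^N\cap\rho B$, then
$$|S_j(z,v)-z|\le\kappa|v|,\qquad H_j(S_j(z,v))=H_j(z)+v.$$

Let $\{\psi_j\}$ be a continuous partition of unity on $]0,\infty[$, with $\psi_j$ supported in $]2^{-j-1},2^{-j+1}[$. Starting at $(x,0)$, apply the maps $S_j(\cdot,\psi_j(|v|)v)$ in order of increasing $j$. Let $R(x,v)$ be the $X$-component of the result, with $R(x,0)=x$.

The total displacement is at most $\kappa|v|$, so $R$ is a deformation. At most two steps are nontrivial, and for them $4^{-j}\le4|v|^2$. With $r=|x|+\kappa|v|$, we get
$$|\Phi(R(x,v))-\Phi(x)-v|\le16|v|^2+4\Theta(r)r .\qquad\square$$

**Theorem 2.2.2** *If $\mathbf D\in MD(F^N)$, then $\operatorname{Crit}(F)\subseteq M(\mathbf D)$.*

*Proof.* Let $\omega=(\lambda,p)\notin M(\mathbf D)$. The functionals $D^T\lambda-(p,0)$, $D\in\mathbf D$, are nonzero and form a multidifferential of $(F_\omega)^N$. So $F_\omega$ has the lifting property and is noncritical. □

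In particular, if $F$ is multidifferentiable, there is a constant $c$ such that
$$|p|\le c|\lambda|\quad\text{on }\operatorname{Crit}(F).\tag{2.2.1}$$

## 3 Approximation at a Variable Scale

*In §3 and §4, $h:X\to Y$ is $L$-Lipschitz and $h(0)=0$. The set $\Sigma=-\Sigma$ is a nonempty compact subset of the unit sphere of $Y\times X$, disjoint from $\operatorname{Crit}(h)$.*

### 3.1 The Scale

The function $h_\omega$ has Lipschitz constant at most $(L+1)|\omega|$ and is linear in $\omega$. Hence, if $R$ shows that $h_\omega$ is noncritical, then $(x,t)\mapsto R(x,2t)$ does the same for all nearby multipliers, with a common error term. By compactness we can therefore fix:

- an open set $\Omega=-\Omega$ with $\Sigma\subseteq\Omega\subseteq\{1/2<|\omega|<2\}$;
- smooth functions $\psi_1,\dots,\psi_l:Y\times X\to[0,1]$, supported in $\{|\omega|<2\}$, with $\sum_a\psi_a\ge1$ on $\Omega$;
- deformations $R_1,\dots,R_l$ with common constants $\kappa,\delta$, and a bounded nondecreasing $\Theta$ with $\Theta(0+)=0$, such that for $\omega\in\operatorname{supp}\psi_a$,

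$$\operatorname{sgn}(t)\big(h_\omega(R_a(x,t))-h_\omega(x)\big)\ge|t|-(|x|+|t|)\,\Theta(|x|+|t|).\tag{3.1.1}$$

We need a slowly varying length that dominates this error. The function
$$\vartheta_0(r)=\sup_{0<s\le1}\,(s+2\Theta(2s))\min(1,r/s)$$
is positive and nondecreasing, tends to $0$ at $0$, and satisfies $\vartheta_0(2r)\le2\vartheta_0(r)$. Let $\vartheta(r)$ be the average of $\vartheta_0(rs)$ against a smooth probability density supported in $1<s<2$. Then $\vartheta$ is smooth and nondecreasing, $\vartheta_0\le\vartheta\le2\vartheta_0$, and $|\vartheta^{(j)}(r)|\le c_j\vartheta(r)r^{-j}$.

For small parameters $0<\tau\le\rho$, put
$$\langle x\rangle=(|x|^2+\tau^2)^{1/2},\qquad\varepsilon(x)=\langle x\rangle\vartheta(\langle x\rangle),\qquad\eta=\vartheta(2\rho).$$
On $\rho B$ we have
$$2\langle x\rangle\Theta(2\langle x\rangle)\le\varepsilon(x)\le\eta\langle x\rangle,\qquad|D^j\varepsilon|\le c_j\eta^j\varepsilon^{1-j}.\tag{3.1.2}$$

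*All constants below are independent of $\rho$, $\tau$, $\omega$ and the point considered. The radius $\rho$ is chosen last, so that $\eta$ is as small as the finitely many constructions require.* Thus $|x'-x|=O(\varepsilon(x))$ implies $\varepsilon(x')/\varepsilon(x)=1+O(\eta)$, and we may assume that this ratio lies in $[1/2,2]$.

Our maps will be defined for $x$ in a set
$$U_k=\{x:\ B(x,k\varepsilon(x))\subseteq\operatorname{Int}(C\cap\rho B)\},$$
where $k$ is a constant. Each construction at $x$ uses earlier objects only within distance $O(\varepsilon(x))$ of $x$. It is therefore valid after $k$ has been increased, and we make these increases without comment.

**Definition 3.1.1** A smooth map $u(x,\theta,\omega)$ on $U_k\times\mathbb R^N\times\Omega$, depending also on $\rho$ and $\tau$, has *order $j$* if
$$|\partial_{x,\theta}^\alpha\partial_\omega^\beta u|\le c_{\alpha\beta}\,\varepsilon(x)^{j-|\alpha|}\quad\text{for all }\alpha,\beta.\qquad\square$$

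Orders add under multiplication. The flow, over a bounded time, of a vector field of order $1$ in $(x,\theta)$ differs from the identity by a map of order $1$. Composition with such a flow preserves orders. To see this, magnify by $1/\varepsilon(x_0)$ about a point $(x_0,\theta_0)$: the assertions become the usual ones for maps with bounded derivatives.

Our first approximation is
$$h^0(x)=\int h(x+\varepsilon(x)y)\,\phi(y)\,dy,$$
where $\phi$ is a smooth probability density supported in $B$. It satisfies $|h^0-h|\le L\varepsilon$ and $\|Dh^0\|\le2L$, and $Dh^0$ has order $0$.

### 3.2 Smooth Steps

The $R_a$ have no prescribed modulus of continuity. Compactness nevertheless yields smooth substitutes with uniform bounds.

**Lemma 3.2.1** *For every constant $K>0$ there are $X$-valued maps $u^\pm(x,\omega)$ of order $1$ such that*
$$\pm\big(h_\omega(x+u^\pm(x,\omega))-h_\omega(x)\big)\ge K\varepsilon(x).$$

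*Proof.* We construct $u^+$; one can then take $u^-(x,\omega)=u^+(x,-\omega)$.

Choose a maximal family of points $x_i\in\rho B$ for which the balls $B(x_i,\varepsilon_i/4)$, $\varepsilon_i=\varepsilon(x_i)$, are disjoint. The balls $B(x_i,\varepsilon_i)$ cover $\rho B$, and the balls $B(x_i,2\varepsilon_i)$ have multiplicity at most $\nu=\nu(n)$. Let $\varphi_i:X\to[0,1]$ be rescaled copies of one bump function, equal to $1$ on $B(x_i,\varepsilon_i)$ and supported in the interior of $B(x_i,2\varepsilon_i)$. Put
$$c_*=5+2(L+1),\quad T=2K+4\nu lc_*,\quad b=2+4\nu l(\kappa T+1),\quad b'=b+\kappa T+1 .$$

Let $\mathcal H_a$ be the set of $L$-Lipschitz maps $f:b'B\to Y$ with $f(0)=0$ for which there is a continuous $r:bB\times[0,T]\to X$ satisfying
$$|r(y,t)-y|\le\kappa t,\qquad f_\omega(r(y,t))-f_\omega(y)\ge t-1\quad(\omega\in\operatorname{supp}\psi_a).$$
By (3.1.1) and (3.1.2), $\mathcal H_a$ contains
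$$f_i(y)=\frac{h(x_i+\varepsilon_iy)-h(x_i)}{\varepsilon_i}$$
whenever $x_i\in U_{b'}$ and $\rho$ is small.

The set $\mathcal H_a$ is totally bounded in the uniform norm and independent of $\rho,\tau$. Choose a finite $1$-dense subset. For each of its members, approximate a corresponding $r$ within $1$ by a polynomial map that still satisfies $r(y,0)=y$. We obtain a fixed finite list of polynomial maps, from which we can select $r_{ia}$ such that $r_{ia}(y,0)=y$ and
$$|r_{ia}(y,t)-y|\le\kappa T+1,\qquad (f_i)_\omega(r_{ia}(y,t))-(f_i)_\omega(y)\ge t-c_*$$
for $\omega\in\operatorname{supp}\psi_a$.

Order the pairs $(i,a)$ once and for all. Given $(x,\omega)$, start with $x'=x$. Run through the pairs for which $t_{ia}=T\varphi_i(x)\psi_a(\omega)$ is positive, each time replacing $x'$ by
$$x_i+\varepsilon_i\,r_{ia}\big((x'-x_i)/\varepsilon_i,\ t_{ia}\big).$$
There are at most $\nu l$ steps, and the choice of $b$ keeps every first argument in $bB$. Let $x+u^+(x,\omega)$ be the final point.

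A step with $t_{ia}=0$ would be the identity, so $u^+$ is smooth. It has order $1$ because the list is finite and the number of steps is bounded. Since $\sum t_{ia}\ge T$, the increase of $h_\omega$ is at least $(T/2-2\nu lc_*)\varepsilon(x)=K\varepsilon(x)$. □

## 4 Removal of the Noncritical Multipliers

*We keep the conventions of §3, and put $\sigma(x)=\log_2\varepsilon(x)$.*

We shall use periodic functions of the idle variables, with periods comparable to $\varepsilon(x)$. The periods must be locally constant in $x$, so we treat even and odd dyadic scales separately. For $P=2\mathbb Z$ or $2\mathbb Z+1$, fix:

- a smooth $2$-periodic function $\chi_P$ of $\sigma$, with values in $[0,1]$, equal to $1$ if $\operatorname{dist}(\sigma,P)\le0.7$ and to $0$ if $\operatorname{dist}(\sigma,P)\ge0.8$;
- a function $\ell_P$, the product of $\varepsilon$ and a positive smooth $2$-periodic function of $\sigma$, which equals $2^j$ when $j\in P$ and $|\sigma-j|\le0.9$.

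Then $\chi_P$ has order $0$ and $D\chi_P=O(\eta/\varepsilon)$. The function $\ell_P$ has order $1$, is comparable to $\varepsilon$, and is locally constant near the support of $\chi_P$.

### 4.1 A Clock and a Memory

Put $g^0(x,\omega)=\langle\lambda,h^0(x)\rangle-\langle p,x\rangle$. A function $g(x,\theta,\omega)$ is *admissible* if it is odd in $\omega$ and $g-g^0$ has order $1$. Its gradient $\nabla g$ in $(x,\theta)$ then has order $0$.

We call $g$ *steep over* $\mathcal A\subseteq\mathbb R\times\Omega$ if $|\nabla g|$ is bounded below by a positive constant whenever $(\sigma(x),\omega)\in\mathcal A$. Write
$$\mathcal A^-=\{(\sigma,\omega):\ [\sigma-0.1,\sigma+0.1]\times\{\omega\}\subseteq\mathcal A\}.$$

**Lemma 4.1.1** *Let $g$ be admissible and steep over $\mathcal A$. Fix $P$, an index $i\le m$, and a constant $\beta>0$. There is an admissible $\hat g$, with $2n$ additional idle variables, which equals $g$ when $|\lambda_i|\le\beta/4$ and is steep over*
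$$\mathcal A^-\cup\{(\sigma,\omega):\ \operatorname{dist}(\sigma,P)\le0.6,\ |\lambda_i|\ge\beta\}.$$

*Proof.* Since $g$ is odd, we may assume that $\mathcal A$ is invariant under $\omega\mapsto-\omega$. We work on $\lambda_i\ge0$ and extend by oddness at the end. Choose $c_0$ with $|g-h_\omega|\le c_0\varepsilon$, and take $u^\pm$ from Lemma 3.2.1 with $K=8c_0+4$. Further constants $\gamma,d,A,S,T$ will be chosen in this order.

*Step 1: the vector field.* Let $\ell=\ell_P$. Let $\chi$ be the product of $\chi_P$ and a smooth cutoff in $\lambda_i$ that is $0$ for $\lambda_i\le\beta/2$ and $1$ for $\lambda_i\ge\beta$. The new variables are a clock $s\in\mathbb R$ and a memory $y\in\mathbb R^{2n-1}$. Near $\operatorname{supp}\chi$, write $\bar s=s/\ell$ and $\bar y=y/\ell$.

Every $q\in\mathbb Z^{2n-1}$ has $n$ coordinates of equal parity. Select $n$ such coordinates, and let $J_q:\mathbb R^n\to\mathbb R^{2n-1}$ be the corresponding coordinate embedding. Put $u_q=u^+$ if they are even, and $u_q=-u^-$ if they are odd. On the cube $|\bar y-q|_\infty<1/2$, define
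$$x_*=x-\gamma^{-1}J_q^T(y-\ell q),$$
and let $V$ be the vector field
$$\dot x=\zeta(\bar y-q)\,u_q(x_*,\omega),\qquad\dot y=\gamma J_q\dot x,\qquad\dot\theta=0,\qquad\dot s=0 .$$
Here $\zeta$ is a smooth cutoff with values in $[0,1]$, supported in $\{|\cdot|_\infty<1/2\}$ and equal to $1$ on $\{|\cdot|_\infty\le1/4\}$. Put $V=0$ outside these cubes. Within a cube, $x_*$ is constant along $V$. Choose $\gamma>0$ so small that $|\dot y|\le\ell/8$. We also have $|Vg|\le c_1\varepsilon/2$ for a constant $c_1$.

Choose $0<d\le1/8$ so that
$$4(L+1)\sqrt n\,d\,\ell/\gamma\le\varepsilon.\tag{4.1.1}$$
Choose $A$ so large that the time-one map of $\dot w=-A\sin\pi w$ takes every point at distance at least $d$ from the odd integers to within $d$ of an even integer. Let $Z$ be the vector field $\dot y_j=-A\ell\sin\pi\bar y_j$, $1\le j\le 2n-1$, with all other components zero.

Finally, take smooth nonnegative $1$-periodic functions $\alpha_1,\alpha_2$ of mean $1$, supported in $]0,\frac12[+\mathbb Z$ and $]\frac12,1[+\mathbb Z$, respectively. Define
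$$\xi=\ell\,\partial_s+\chi\big(\alpha_1(\bar s)V+\alpha_2(\bar s)Z\big)+S\big(1-\chi+\chi\alpha_2(\bar s)\big)\,\varepsilon\nabla g .$$
This field has order $1$. Let $\xi_t$ be its flow.

We claim that, for suitable $S>0$ and a suitable integer $T$,
$$g(\xi_T(z))-g(z)\ge\varepsilon_0\tag{4.1.2}$$
at every point $z=(x,\theta,s,y)$ over the set in the statement, where $\varepsilon_0=\varepsilon(x)$. During time $T$, the function $\sigma$ changes by $O(\eta)$, hence by less than $0.1$. Also, $\varepsilon$ stays between $\varepsilon_0/2$ and $2\varepsilon_0$.

*Step 2: trajectories that start over $\mathcal A^-$.* Along such a trajectory, $|\nabla g|\ge c>0$. If it misses $\operatorname{supp}\chi$, then $\xi g\ge Sc^2\varepsilon_0/2$. Otherwise $\ell$ is constant along it, $\bar s$ has unit speed, and
$$\xi g\ge\tfrac12Sc^2\varepsilon_0\min(1,\alpha_2(\bar s))-c_1\varepsilon_0\alpha_1(\bar s).$$
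In both cases, a sufficiently large $S$ gives (4.1.2) for every integer $T\ge1$.

*Step 3: trajectories that start where $\operatorname{dist}(\sigma,P)\le0.6$ and $\lambda_i\ge\beta$.* Here $\chi=1$ and $\ell$ is constant throughout. A *period* is a time interval in which $\bar s$ runs between consecutive integers.

During the first half of a period, $\xi=\ell\partial_s+\alpha_1V$. Each $\bar y_j$ moves by at most $1/8$, and $g$ changes by at most $c_1\varepsilon_0$. During the second half, $g$ does not decrease, and each $\bar y_j$ undergoes the time-one map described in Step 1.

Among the complete periods in $[0,T]$, call *exceptional for $j$* the first one, if any, at whose midpoint $\bar y_j$ has distance at least $d$ from the odd integers. Every other complete period is of one of two kinds.

- If it precedes the exceptional period, or there is none, then $\bar y_j$ is within $d$ of an odd integer at its midpoint.
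- If it follows the exceptional period, then $\bar y_j$ is within $d$ of an even integer at its beginning.

The second assertion follows by induction: a coordinate that starts a period within $d$ of an even integer is within $1/4$ of it at the midpoint.

Consider a period that is exceptional for no $j$. During its first half, $\bar y$ stays in one cube $|\bar y-q|_\infty\le1/4$. So $x_*$ is constant, and $x$ moves from a point $x'$ to
$$x''=x'+u_q(x_*,\omega).$$
If the selected coordinates of $q$ are even, then
$$|x_*-x'|\le\sqrt n\,d\ell/\gamma,\qquad x''=x'+u^+(x_*,\omega).$$
If they are odd, then
$$|x_*-x''|\le\sqrt n\,d\ell/\gamma,\qquad x'=x''+u^-(x_*,\omega).$$
In either case, Lemma 3.2.1 and (4.1.1) give
$$h_\omega(x'')-h_\omega(x')\ge K\varepsilon(x_*)-\varepsilon_0 .$$
Hence $g$ gains at least $(K/2-1-4c_0)\varepsilon_0=\varepsilon_0$ during the period.

The interval $[0,T]$ contains at least $T-1$ complete periods, at most $2n-1$ of which are exceptional, and at most two incomplete ones. The total gain is thus at least
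$$\big(T-2n-(2n+1)c_1\big)\varepsilon_0 .$$
A sufficiently large $T$ gives (4.1.2).

*Step 4: averaging.* Put
$$\tilde g=\frac1T\int_0^Tg\circ\xi_t\,dt .$$
Since $\xi g$ has order $1$, so does $\tilde g-g$. Over the required set,
$$\xi\tilde g=\frac{g\circ\xi_T-g}{T}\ge\frac\varepsilon T .$$
Let $\hat g=g+\chi'(\lambda_i)(\tilde g-g)$, where $\chi'$ is a smooth cutoff with values in $[0,1]$, equal to $0$ below $\beta/4$ and to $1$ above $\beta/2$. Where $\chi'<1$ we have $\chi=0$, so $\xi g\ge Sc^2\varepsilon$ over $\mathcal A^-$. Since $\xi$ does not move $\omega$, it follows that $\xi\hat g\ge c'\varepsilon$ over the required set, with $c'>0$. As $|\xi|=O(\varepsilon)$, the function $\hat g$ is steep there. Its odd extension is smooth because $\hat g=g$ near $\lambda_i=0$. □

**Corollary 4.1.2** *There is a $Y$-valued map $G_\omega(x,\theta)$, with $\theta\in\mathbb R^{4mn}$, such that $G_{-\omega}=G_\omega$, the difference $G-h^0$ has order $1$, and*
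$$|DG_\omega(x,\theta)^T\lambda-(p,0)|\ge c>0\qquad(\omega=(\lambda,p)\in\Omega).\tag{4.1.3}$$

*Proof.* We have $|\nabla g^0|\ge|p|-2L|\lambda|$ and $|\omega|>1/2$. So, for small $\beta$, the function $g^0$ is steep at all scales when $\max_i|\lambda_i|\le\beta$.

For each $i$, apply Lemma 4.1.1 first with $P=2\mathbb Z$ and then with $P=2\mathbb Z+1$. This achieves steepness at all scales for $|\lambda_i|\ge\beta$. Steepness over sets $\mathbb R\times\Omega'$ is never lost. After $2m$ applications we have an admissible $g$ that is steep everywhere and equals $g^0$ when $\max_i|\lambda_i|\le\beta/4$. Put
$$G_\omega=h^0+(g-g^0)\frac{\lambda}{|\lambda|^2},$$
with the second term zero at $\lambda=0$. This map is even in $\omega$, and $\langle\lambda,G_\omega\rangle-\langle p,x\rangle=g$. □

### 4.2 Folding

Each $G_\omega$ avoids its own multiplier. We now assemble them into one map that avoids all of $\Sigma$.

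**Theorem 4.2.1** *Under the standing assumptions of §3, there is $\mathbf D\in MD(h^{N_0})$, with $N_0=4mn+2(m+n)$, such that $M(\mathbf D)\cap\Sigma=\emptyset$.*

*Proof.* Put $e=m+n$. The torus $\mathbb T^e$ embeds in $\mathbb R^{e+1}$, as one sees by repeatedly forming hypersurfaces of revolution. Projecting along one axis gives a smooth $\mathbb Z^e$-periodic map
$$w:\mathbb R^e\to Y\times X,\qquad\operatorname{rank}Dw\ge e-1\ \text{ everywhere}.$$
Let $\mathcal W$ be the set of $e\times2e$ matrices
$$\big(t_0Dw(\varphi_0),\ t_1Dw(\varphi_1)\big),\qquad t_0,t_1\in[0,1],\quad\max(t_0,t_1)=1.$$
It is compact, and its members have rank at least $e-1$. For a matrix $W$ of this size, let $W_Y$ and $W_X$ denote its first $m$ and last $n$ rows.

Let $\mathcal W_\Sigma$ be the compact set of those $W\in\mathcal W$ for which $W^T\omega=0$ for some $\omega\in\Sigma$. On a neighborhood of $\mathcal W_\Sigma$, the least eigenvalue of $WW^T$ is simple, and its unit eigenvectors $\pm\omega(W)$ lie in $\Omega$. Take a smooth function $\psi$, compactly supported in this neighborhood and equal to $1$ on $\mathcal W_\Sigma$. Define
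$$G_W=h^0+\psi(W)\big(G_{\omega(W)}-h^0\big).$$
Evenness in $\omega$ makes this well defined and smooth in $W$. Moreover, $\partial_WG_W=O(\varepsilon)$, and the derivative $E=(E_x,E_\theta)$ of $G_W$ in $(x,\theta)$ is bounded and uniformly Lipschitz in $W$.

Let $\mathbf D_0$ be the closure of the set of all matrices
$$(E_x,\ E_\theta,\ E_xW_X+W_Y),\tag{4.2.1}$$
taken over all $W\in\mathcal W$, all points $(x,\theta)$, and all permitted $\rho,\tau$. It is compact.

We claim that $M(\mathbf D_0)\cap\Sigma=\emptyset$. Otherwise, for some $\omega=(\lambda,p)\in\Sigma$, there is a sequence of such matrices along which $W\to W_\infty$ and
$$E_x^T\lambda\to p,\qquad E_\theta^T\lambda\to0,\qquad W_X^TE_x^T\lambda+W_Y^T\lambda\to0 .$$
Then $W_\infty^T\omega=0$. Hence $W_\infty\in\mathcal W_\Sigma$ and $G_{W_\infty}=G_\omega$. By the uniform Lipschitz dependence on $W$, the first two limits remain true with $DG_\omega$, evaluated at the same points, in place of $E$. This contradicts (4.1.3).

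By compactness, $M(\mathbf D)\cap\Sigma=\emptyset$ for some compact neighborhood $\mathbf D$ of $\mathbf D_0$. We show that $\mathbf D\in MD(h^{N_0})$.

Introduce the last idle variables $\varphi=(\varphi_P)_P\in\mathbb R^{2e}$, one block for each parity. For a constant $Q\ge1$, put
$$v(x,\varphi)=(v_Y,v_X)=\sum_P\chi_P(x)\,Q\ell_P(x)\;w\!\left(\frac{\varphi_P}{Q\ell_P(x)}\right),\qquad W(x,\varphi)=\partial_\varphi v .$$
At each $x$ one of the $\chi_P$ equals $1$, so $W(x,\varphi)\in\mathcal W$. Since $\ell_P$ is locally constant near $\operatorname{supp}\chi_P$, we have
$$v=O(Q\varepsilon),\quad\partial_xv=O(Q\eta),\quad\partial_xW=O(\eta/\varepsilon),\quad\partial_\varphi W=O\big(1/(Q\varepsilon)\big),$$
with constants independent of $Q$. Define
$$H(x,\theta,\varphi)=G_{W(x,\varphi)}\big(x+v_X(x,\varphi),\theta\big)+v_Y(x,\varphi).$$
Its derivative differs from a matrix (4.2.1) by $O(Q\eta+1/Q)$. Choose $Q$ large, and then $\rho$ small. Then $DH$ takes values in a fixed compact subset of $\operatorname{Int}\mathbf D$. Also, $|H-h(x)|=O(\varepsilon(x))$.

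So far, $H$ is defined only for $x\in U_k$. We reach the boundary of $C$ by an inward translation, as in the proof of the chain rule in [10]. Fix $a\in X$ with $B(a,1)\subseteq C$, and put
$$\pi(x)=x+3k\varepsilon(x)a.$$
Convexity gives $B(\pi(x),3k\varepsilon(x))\subseteq C$ for $x\in C$. By (3.1.2), for small $\rho$ the map $\pi$ sends $C\cap\frac\rho2B$ into $U_k$, and $D\pi=I+O(\eta)$. Thus
$$\tilde H(x,\theta,\varphi)=H(\pi(x),\theta,\varphi)-H(\pi(0),0,0)$$
is smooth near $C^{N_0}\cap\frac\rho2B$, vanishes at $0$, and has derivative in $\mathbf D$ on that set. Finally,
$$|\tilde H(x,\theta,\varphi)-h(x)|\le c\,\varepsilon(x)\le2c\,\tau\vartheta(2\tau)+2c\,|x|\vartheta(2|x|).$$
The radius $\rho$ is now fixed, while $\tau$ is arbitrarily small. This verifies Definition 2.1.1 for every neighborhood of $\mathbf D$. □

*Proof of the Main Theorem.* Part (i) is Theorem 2.2.2. For (ii), replace $F$ by the map $h$ of Fact 2.1.3, and apply Theorem 4.2.1 to the set of unit vectors in $\Lambda\cup(-\Lambda)$. If this set is empty, append zero columns to any multidifferential of $F$. □

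## 5 Consequences

*In this section every map is assumed multidifferentiable along its cone, and the conventions of §2 remain in force.*

By the Main Theorem, $\operatorname{Crit}(F)$ is the intersection of the sets $M(\mathbf D)$, $\mathbf D\in MD(F^{N_0})$. In particular, it is closed.

### 5.1 The Open Mapping Criterion

Define
$$\operatorname{Nor}(F)=\{\lambda\in Y:\ (\lambda,p)\in\operatorname{Crit}(F)\text{ for some }p\in C^\dagger\}.$$
By (2.2.1), this is a closed cone.

**Lemma 5.1.1** *For every $\mathbf D\in MD(F^N)$,*
$$\operatorname{Nor}(F)\subseteq\bigcup_{D\in\mathbf D}(DC^N)^\dagger .$$
*If $\Gamma\subseteq Y$ is a closed cone with $\Gamma\cap\operatorname{Nor}(F)=\{0\}$, then for some $\mathbf D\in MD(F^{N_0})$ this union meets $\Gamma$ only at $0$.*

*Proof.* We have $\lambda\in(DC^N)^\dagger$ iff $D^T\lambda\in C^\dagger\times\{0\}$. Apply the Main Theorem with $\Lambda=\Gamma\times C^\dagger$. By (2.2.1), this cone meets $\operatorname{Crit}(F)$ only at $0$. □

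Condition (a) below is the hypothesis of the directional open mapping theorem [10, Theorem 4.4.1], applied to $F^N$.

**Theorem 5.1.2** *Let $F$ be single-valued and multidifferentiable along $C$, and let $v\in Y$. The following are equivalent.*

*(a) For some $N$ there is $\mathbf D\in MD(F^N)$ with $v\in\operatorname{Int}(DC^N)$ for all $D\in\mathbf D$.*

*(b) The same holds with $N=N_0$.*

*(c) $\langle\lambda,v\rangle<0$ for every nonzero $\lambda\in\operatorname{Nor}(F)$.*

*If $C=X$ and $v=0$, these conditions hold iff $F$ has the lifting property.*

*Proof.* A vector $v$ is interior to a convex cone iff every nonzero member of the polar cone is negative on $v$. So Lemma 5.1.1, with $\Gamma=\{\lambda:\langle\lambda,v\rangle\ge0\}$, gives (a)⇒(c)⇒(b). Clearly (b)⇒(a).

Now let $C=X$ and $v=0$. Condition (a) implies the lifting property by Lemma 2.2.1. Conversely, if $R$ is a lifting deformation and $\lambda\ne0$, then $R(x,t\lambda/|\lambda|^2)$ shows that $\langle\lambda,F\rangle$ is noncritical. So $\operatorname{Nor}(F)=\{0\}$. □

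For a bi-Lipschitz homeomorphism germ $F$, a lifting deformation is $R(x,v)=F^{-1}(F(x)+v)$. This proves the assertion about such germs in §1.

### 5.2 The Transversality Criterion

Two families of convex cones in $Y$ are *strongly transversal* [10, Definition 4.3.1] if there is one $\mu\ne0$ such that all pairs $A_1,A_2$ from the respective families satisfy
$$A_1-A_2=Y,\qquad A_1\cap A_2\cap\{y:\langle\mu,y\rangle>0\}\ne\emptyset.\tag{5.2.1}$$

**Theorem 5.2.1** *For $i=1,2$, let $F_i$ be a single-valued map into $Y$, multidifferentiable along $C_i$. The following are equivalent.*

*(a) There are $N_i$ and $\mathbf D_i\in MD(F_i^{N_i})$ for which the families $\{DC_i^{N_i}:D\in\mathbf D_i\}$ are strongly transversal.*

*(b) There is $\mu\ne0$ such that*
$$\lambda_i\in\operatorname{Nor}(F_i),\quad\lambda_1+\lambda_2\in[0,\infty[\,\mu\quad\Longrightarrow\quad\lambda_1=\lambda_2=0 .$$

*When they hold, the images under $F_1,F_2$ of any relative neighborhoods of $0$ in $C_1,C_2$ have nonzero common points arbitrarily near $0$.*

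*Proof.* Condition (5.2.1) says that the convex cone
$$\{(a_1-a_2,\ \langle\mu,a_2\rangle-r):\ a_i\in A_i,\ r\ge0\}$$
is all of $Y\times\mathbb R$. Its polar consists of the pairs $(\lambda,t)$ with $t\ge0$, $\lambda\in A_1^\dagger$ and $t\mu-\lambda\in A_2^\dagger$. Thus (5.2.1) is equivalent to the implication in (b), with $A_i^\dagger$ in place of $\operatorname{Nor}(F_i)$. Lemma 5.1.1 now gives (a)⇒(b).

Assume (b). Normalizing $|\lambda_1|+|\lambda_2|=1$ and using compactness, we find $r>0$ such that the implication persists for all $\lambda_i$ with $\operatorname{dist}(\lambda_i,\operatorname{Nor}(F_i))\le r|\lambda_i|$. Lemma 5.1.1, applied to
$$\Gamma_i=\{\lambda:\ \operatorname{dist}(\lambda,\operatorname{Nor}(F_i))\ge r|\lambda|\},$$
gives (a).

The last assertion is [10, Theorem 4.3.3] for the maps $F_i^{N_i}$, with the whole second cone as separating set. □

### 5.3 The Chain Rule

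The Main Theorem also transfers the chain rule from multidifferentials to the intrinsic sets $\operatorname{Crit}(F)$.

**Theorem 5.3.1** *Let $F_1:X_1\to X_2$ and $F_2:X_2\to X_3$ be single-valued and multidifferentiable along the whole spaces. If $(\lambda,p)\in\operatorname{Crit}(F_2\circ F_1)$, there is $q$ such that*
$$(\lambda,q)\in\operatorname{Crit}(F_2),\qquad(q,p)\in\operatorname{Crit}(F_1).$$

*Proof.* For $r>0$, choose $\mathbf D_i\in MD(F_i^{N_i})$ such that $\operatorname{dist}(\omega,\operatorname{Crit}(F_i))\le r|\omega|$ on $M(\mathbf D_i)$. We have
$$(F_2\circ F_1)^{N_1+N_2}=F_2^{N_2}\circ(F_1^{N_1}\times\mathrm{id}).$$
By the chain rule [10, Theorem 4.2.1], the composites $D_2\circ(D_1\times\mathrm{id})$, $D_i\in\mathbf D_i$, form a multidifferential of this map. Theorem 2.2.2 therefore gives $q_r$ with $(\lambda,q_r)\in M(\mathbf D_2)$ and $(q_r,p)\in M(\mathbf D_1)$. By (2.2.1), $q_r$ stays bounded as $r\to0$. Any limit point is a suitable $q$. □

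### 5.4 The Need for Idle Variables

**Example 5.4.1** Let $l_1,l_2,l_3$ be pairwise independent linear forms on $C=\mathbb R^2$ with sum zero, and let
$$F=(|l_1|,|l_2|,|l_3|).$$
*Part (ii) of the Main Theorem fails for $F$ if $N_0$ is replaced by $0$.*

*Proof.* Let $\mathbf A$ be the compact set of matrices $E$ such that $(\lambda,E^T\lambda)\in\operatorname{Crit}(F)$ for every $\lambda$.

Suppose that (ii) held without idle variables. There would be $\mathbf D_r\in MD_C(F)$ with $\operatorname{dist}(\omega,\operatorname{Crit}(F))\le r|\omega|$ on $M(\mathbf D_r)$. As $r\to0$, these sets stay bounded by (2.2.1) and accumulate only on $\mathbf A$. Every neighborhood of $\mathbf A$ is then a neighborhood of some $\mathbf D_r$. So $\mathbf A$ is itself a multidifferential. We show that this is impossible.

By mollification, the matrices $E_s=(s_1l_1,s_2l_2,s_3l_3)$, $s\in[-1,1]^3$, form a multidifferential of $F$. Apply Theorem 2.2.2 with $\lambda$ equal to each basis vector $e_j$. It follows that every member of $\mathbf A$ is some $E_s$.

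With indices modulo $3$, define $v_j$ by $l_j(v_j)=0$ and $l_{j+1}(v_j)=1$. The map $F-E_s$ is linear between consecutive rays in the cyclic list
$$v_1,\ -v_3,\ v_2,\ -v_1,\ v_3,\ -v_2,$$
and
$$(F-E_s)(\pm v_j)=(1\mp s_{j+1})e_{j+1}+(1\pm s_{j+2})e_{j+2}.$$

Suppose that $\langle\lambda,F-E_s\rangle$ is nonzero on all six rays and changes sign exactly twice around the circle. Then it is the second coordinate of a piecewise linear homeomorphism of the plane. (Insert its two zero rays and send them to the two horizontal half-axes. Send the other generators, in cyclic order, to vectors with the prescribed heights.) This function is therefore noncritical, and $E_s\notin\mathbf A$. We use this test twice.

First, let $s\in\,]-1,1[^3$ be nonzero. Then $s_{j+1}+s_{j+2}\ne0$ for some $j$, so the two vectors $(F-E_s)(\pm v_j)$ are independent. Choose $\lambda_{j+1},\lambda_{j+2}$ so that $\lambda$ has opposite signs on them. Then take $\lambda_j$ so negative that the other four values are negative. The test excludes $E_s$.

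Second, let $s=(1,1,1)$ and $\lambda=(1,-1,-1)$. The signs are $-,+,+,-,-,-$, so $E_s$ is excluded. The symmetry $x\mapsto-x$ also excludes $s=-(1,1,1)$.

Thus $\mathbf A\setminus\{0\}$ is compact. On it we have $E^T(1,1,1)\ne0$, since $\sum s_jl_j=0$ only when all the $s_j$ are equal. Hence $\mathbf A$ has a neighborhood that is a disjoint union of open sets $O_0$ and $O_1$, where $O_0$ is an arbitrarily small ball about $0$ and $E^T(1,1,1)\ne0$ on $O_1$.

Take an approximation $H$ for this neighborhood, on a small disc and with $\tau$ much smaller than the radius. Since $\sum|l_j(x)|\ge c|x|$, the function $H_1+H_2+H_3$ has an interior minimum. There $DH\in O_0$, so by connectedness $DH\in O_0$ on the whole disc. If $O_0$ is small enough, this contradicts $H(0)=0$ and the closeness of $H$ to $F$ on the boundary circle. □
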